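# Every Pivot Rule Is Subexponential under Inverse-Polynomial Noise: Smallest Enclosing Balls and Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothed analysis of pivoting that makes no assumption about the pivot rule. Suppose that each of $n$ points in the unit ball of $\mathbb R^d$ is independently perturbed by inverse-polynomial noise, even along a single line. Then with high probability, every run of the smallest-enclosing-ball algorithm of Fischer, Gärtner and Kutz takes $n^{O(\sqrt d)}$ iterations. For $n=O(d)$, the bound is $\exp(O(\sqrt{d\log d}))$. The rule may be chosen by an adversary who has seen the noise.

The same bounds hold for every pivot rule of the primal and the dual simplex method in the model of Spielman and Teng. If the objective varies over a polynomial range, they also hold for an arbitrary unperturbed matrix with normalized rows, with noise only in the right-hand side and the costs. In this last model, and for points perturbed along lines, we show that the exponent $\sqrt d$ is optimal up to logarithmic factors.

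## 1 Introduction

Fischer, Gärtner and Kutz [1] compute the smallest enclosing ball (SEB) of $n$ points in $\mathbb R^d$ by deflating an enclosing ball. Their method, which we call the *FGK algorithm*, is a relative of the simplex method and likewise leaves room for a pivot rule. They prove termination for one rule, implement another, and observe small iteration counts in thousands of dimensions. The only bound their analysis gives is the number of possible support sets, which is exponential.

For linear programming (LP), the standard way to address such a gap is the *smoothed analysis* of Spielman and Teng [2], in which an arbitrary input is slightly perturbed at random. They proved that the shadow vertex rule then takes polynomially many steps in expectation, and they asked about other rules. Their bound has been greatly improved [3, 4] and carried over, under further assumptions, to perturbations that leave the matrix untouched [5]. All these results concern the shadow vertex rule, whose path is described by a two-dimensional projection. Dantzig's rule, steepest edge, Bland's rule and the two rules of [1] have no such description.

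Much less is known for these other rules. Kitahara and Mizuno [6] bound the number of steps of Dantzig's rule in terms of the smallest positive basic variable, but this is a minimum over exponentially many bases. Christ and Yannakakis [7] show that superpolynomial lower bounds for policy iteration survive perturbations of the nonzero data. Subexponential worst-case bounds are known for specially designed randomized methods, both for LP [8, 9] and for SEB [10]. We are not aware of a subexponential smoothed bound for Dantzig's rule or for steepest edge.

In this paper, we prove such a bound for all rules at once. Put
$$\beta=\min\{n,\,(d+1)\ln n\},\qquad L=\exp\sqrt{\beta\ln n}.$$
There are at most $e^\beta$ support sets or bases, whereas $L\le n^{\sqrt{d+1}}$, and $L=\exp(O(\sqrt{d\log d}))$ for $n=O(d)$. Each of the following statements holds with probability $1-O(e^{-2\beta})$.

- If the points are independent and each has noise of density at most $\phi$ along some line, every run of the FGK algorithm from a ball of radius $R$ has at most $(1+\phi R)^4L^{O(1)}$ iterations (Theorem 1). This covers all three test distributions of [1].
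- If an LP has a fixed matrix with rows of norm at most 1, and independent right-hand sides and costs of density at most $\phi$, every simplex path that changes the objective by $\Delta$ has at most $(1+\phi^2\Delta)L^{O(1)}$ steps (Theorem 2).
- In the Spielman–Teng model with standard deviation $\sigma\le1$, every simplex path has at most $\sigma^{-4}L^{O(1)}$ steps (Theorem 3).

In the first two models, some rule needs $2^{\Omega(\sqrt d)}$ steps on inputs for which $n=O(d)$ and $\phi,R,\Delta$ are polynomial (Theorem 4).

The idea is to count coincidences. A long run contains a long stretch with almost no progress. Single steps of this kind cannot be excluded, because there are too many bases. But a stretch through $n^{\Omega(k)}$ bases requires $k$ independent coincidences, and for $k$ around $\sqrt d$ this is too unlikely to happen anywhere. Related arguments are known for local search: counting points near bisectors for $k$-means [11, 12], and counting independent improvements for max-cut [13]. What has to be supplied here is a way to find the coincidences without any control over the conditioning of the bases. For SEB it comes from the curvature of the ball. For LP it comes from Lemma 4 below.

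## 2 Sketch of the Analysis

This section fixes the model and isolates the one property of the FGK algorithm that we need. Throughout, $n\ge2$ and all implied constants are absolute.

**Basics.** Let $S$ be a set of $n$ points in $\mathbb R^d$. A *support set* is a nonempty affinely independent subset $T\subseteq S$. Its *circumsphere* is the sphere through $T$ with center in $\operatorname{aff}(T)$. We write $\operatorname{cc}(T)$ for its center and $\rho(T)$ for its radius.

An $n$-set has at most $e^\beta$ nonempty subsets of size at most $d+1$. We set $k=\lceil\sqrt{\beta/\ln n}\,\rceil+1$. Since $\beta\ge\ln n$, we have
$$k\ge2,\qquad n\le L,\qquad n^k\le L^3,\qquad L^{k-1}\ge e^\beta.\tag{1}$$
In particular, $e^\beta L^{-3k}\le e^{-2\beta}$. We use this in each union bound.

**The pivot step.** The FGK algorithm maintains a support set $T$ and the center $c$ of a ball that contains $S$ and has $T$ on its boundary. It stops when $c\in\operatorname{conv}(T)$. Otherwise it performs the following iteration.

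- *Dropping.* If $c\in\operatorname{aff}(T)$, so that $c=\operatorname{cc}(T)$, remove from $T$ a point whose coefficient in the affine representation of $c$ is negative.
- *Walking.* Move $c$ straight towards $\operatorname{cc}(T)$. If a point is about to leave the ball, stop there and add the point to $T$.

The walk is orthogonal to $\operatorname{aff}(T)$ and keeps $T$ on the boundary, and a point that has just been dropped does not stop it [1, Lemmata 3–5].

A *run* may start from any valid pair $(T,c)$ and make all choices arbitrarily. The *standard initialization* takes $c\in S$ and a point farthest from $c$, so its radius is at most the diameter of $S$.

**Chains.** We call a sequence $T_1,\dots,T_N$ of distinct support sets a *chain* if the radii $\rho(T_j)$ are monotone and
$$\|\operatorname{cc}(T_j)-\operatorname{cc}(T_{j+1})\|^2\le n\,\big|\rho(T_j)^2-\rho(T_{j+1})^2\big|\qquad\text{for all } j<N.\tag{2}$$

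**Lemma 1.** *Assume that no support set $T$ has a point of $S\setminus T$ on its circumsphere. Then the support sets just before the drops of a run form a chain. A run with $N$ drops has at most $n(N+1)$ iterations.*

*Proof.* Each walk adds a point or ends in $\operatorname{aff}(T)$. Hence there are at most $n$ iterations before the first drop, and at most $n$ from any drop to the next one or to the end.

During a walk, the squared radius is $\rho(T)^2+a^2$, where $a=\|c-\operatorname{cc}(T)\|$. If $a$ decreases to $a'$, the squared radius decreases by $a^2-a'^2\ge(a-a')^2$, the squared length of the walk. Summing over the walks between two drops and applying Cauchy–Schwarz gives (2).

Just before a drop, all points outside $T$ lie strictly inside the ball. The following walk therefore has positive length. So the radii decrease strictly, and the sets are distinct. $\square$

Chains also arise from dual methods such as that of Elzinga and Hearn [14]. These pass from a support set $T$ with $\operatorname{cc}(T)=\sum_{p\in T}\lambda_pp\in\operatorname{conv}(T)$ to a support set whose circumsphere is larger and encloses $T$. If the new center is $c'$ and the new radius is $\rho'$, then
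$$\rho'^2\ge\sum_{p\in T}\lambda_p\|p-c'\|^2=\rho(T)^2+\|\operatorname{cc}(T)-c'\|^2,$$
which implies (2).

By (2), the center hardly moves while the radius hardly changes. All points used during such a period are then close to one sphere, and noise limits their number.

## 3 The Analysis in Detail

We call $S$ *$\phi$-noisy* if its points are independent and each has the form $\bar p+su$, where $\|u\|=1$ and the real number $s$ has density at most $\phi$ given $(\bar p,u)$. The pair $(\bar p,u)$ may be fixed or random.

Gaussian perturbations of standard deviation $\sigma$ are $1/\sigma$-noisy. Uniform points in the unit cube are $1$-noisy. Points on the unit sphere with radial noise uniform in $[-\delta,\delta]$, the hardest inputs in the experiments of [1], are $1/(2\delta)$-noisy.

**Lemma 2.** *Let $S$ be $\phi$-noisy and $\epsilon=(3\phi nL^3)^{-2}$. The assumption of Lemma 1 holds almost surely. With probability at least $1-e^{-2\beta}$, every support set $T$ has fewer than $k$ points $p\in S\setminus T$ with*
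$$\big|\,\|p-\operatorname{cc}(T)\|^2-\rho(T)^2\big|\le\epsilon.\tag{3}$$

*Proof.* Fix the indices of $T$ and condition on these points. For any other point, condition also on $(\bar p,u)$. The expression inside the absolute value in (3) is then a monic quadratic in $s$. It lies in $[-\epsilon,\epsilon]$ on a set of measure at most $2\sqrt{2\epsilon}\le3\sqrt\epsilon$, and it vanishes on a null set. By independence and a union bound, the failure probability is at most $e^\beta n^k(3\phi\sqrt\epsilon)^k=e^\beta L^{-3k}$. $\square$

**Theorem 1.** *Let $S$ be $\phi$-noisy. With probability at least $1-e^{-2\beta}$, the following holds for all $R>0$. Every chain with radii at most $R$, and every run of the FGK algorithm from a ball of radius at most $R$, has length at most*
$$(1+\phi R)^4\,L^{O(1)}.$$

*Proof.* Assume the conclusions of Lemma 2. By Lemma 1 it suffices to treat chains.

Consider a block of $M=n^k$ consecutive members of a chain, and let $D$ be the total change of the squared radius in the block. By (2), monotonicity and Cauchy–Schwarz, any two circumcenters in the block are at distance at most $\ell=\sqrt{nMD}$.

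We claim that $\ell>\ell_0:=\min\{R,\epsilon/(4R)\}$. Suppose not, and let $T,T'$ belong to the block. Every $p\in T'$ is at distance $\rho(T')\le R$ from $\operatorname{cc}(T')$. Since $D\le\ell^2\le\ell R$, we get
$$\big|\,\|p-\operatorname{cc}(T)\|^2-\rho(T)^2\big|\le\ell(2R+\ell)+D\le4\ell R\le\epsilon.$$
Let $U$ be the union of the sets in the block. By Lemma 2, each of these sets arises from $U$ by deleting fewer than $k$ points. There are at most $\sum_{i<k}n^i<M$ such sets, a contradiction.

Each block thus changes the squared radius by more than $\ell_0^2/(nM)$. The number of disjoint blocks is therefore at most
$$nMR^2/\ell_0^2\le nM(1+16R^4/\epsilon^2).$$
Inserting $\epsilon$ and using (1) completes the proof. $\square$

Almost surely, no run has more than $n(e^\beta+1)\le2e^{2\beta}$ iterations. The exceptional event hence contributes at most 2 to the expected length of the longest run. For example, take Gaussian perturbations of points in the unit ball, with $\sigma\le1$. Then the longest run from a standard initialization has expected length at most $(\sigma^{-4}+d^2)L^{O(1)}$.

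## 4 The Simplex Method

We now consider the linear program
$$\max\ \langle f,x\rangle\quad\text{subject to}\quad Ax\le b,$$
where $A\in\mathbb R^{n\times d}$ has rank $d$ and rows $a_1,\dots,a_n$. A *basis* is a set $B$ of $d$ indices of linearly independent rows. Its *basic solution* is $x_B=A_B^{-1}b_B$, and its *value* is $z_B=\langle f,x_B\rangle$. Two bases are *adjacent* if they share $d-1$ indices, so a basis has at most $n^2$ neighbors.

A *monotone path* is a sequence of distinct bases with monotone values in which consecutive bases are adjacent. We do not require feasibility. In both models below, the program is almost surely primal and dual nondegenerate. Every run of the primal or the dual simplex method is then a monotone path.

Without curvature, a step may be long and still make almost no progress, so the argument of Section 3 does not apply. We show instead that a stretch of little progress stays close to a flat of low dimension.

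**Connected sets in thin slabs.** We need two lemmata. The first is a standard count.

**Lemma 3.** *Let $\ell_1,\dots,\ell_n$ be affine functions on a flat $F$ of dimension less than $k$, and let $\eta>0$. As $y$ ranges over $F$, the set $\{i:|\ell_i(y)|\le\eta\}$ takes at most $(4n)^k$ values.*

*Proof.* The set is constant on each face of the arrangement of the hyperplanes $\ell_i=\pm\eta$. There are at most $\sum_{j<k}2^j\binom{2n}{j}\le(4n)^k$ faces. $\square$

Call an indexed family of vectors *$(\eta,M)$-evasive* if every flat of dimension less than $k$ has at most $M$ members of the family within distance $\eta$.

**Lemma 4.** *Consider a graph with at most $e^\beta$ vertices and degrees at most $n^2$. Let its vertices $v$ carry an $(\eta,M)$-evasive family of vectors $w_v\in\mathbb R^m$, where $m\le n$. Let $q\in\mathbb R^m$ have independent coordinates of density at most $\phi$. Then, except with probability at most*
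$$e^\beta\,(2n^3M\phi\,\delta/\eta)^k,$$
*every connected vertex set on which $\langle q,w_v\rangle$ varies by at most $\delta$ has at most $M$ elements.*

*Proof.* Given vertices $v_0,\dots,v_{j-1}$ with $j\le k$, call a vertex *near* if its vector is within distance $\eta$ of the affine hull of $w_{v_0},\dots,w_{v_{j-1}}$. At most $M$ vertices are near. Call a sequence $v_0,\dots,v_k$ a *witness* if for each $j\ge1$, with respect to its predecessors, $v_j$ is not near but has a near neighbor. The list of witnesses does not depend on $q$, and it has at most $e^\beta(n^2M)^k$ entries.

Every connected set $C$ with more than $M$ elements contains a witness. To see this, start with any $v_0\in C$. At each stage, $C$ contains a near vertex, namely $v_0$, and a vertex that is not near. Some edge within $C$ joins the two kinds, and it provides $v_j$.

Now fix a witness, and form the $k\times m$ matrix $W$ with rows $w_{v_j}-w_{v_0}$. Each row has distance more than $\eta$ from the span of the earlier rows, so $\det(WW^T)\ge\eta^{2k}$. By the Cauchy–Binet formula, some $k\times k$ minor of $W$ has absolute value at least $(\eta/\sqrt n)^k$.

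Condition on the coordinates of $q$ outside this minor. The event $\|Wq\|_\infty\le\delta$ confines the other $k$ coordinates to a parallelepiped of volume at most $(2\delta\sqrt n/\eta)^k$. Its probability is thus at most $(2\phi\delta\sqrt n/\eta)^k$. A union bound over the witnesses proves the lemma. $\square$

Connectivity is what makes this bound useful. The factor $e^\beta$ is paid only for the first vertex of a witness, and each further vertex costs just $n^2M$. For the rest of this section we fix
$$M=(4n)^kn^k\le L^{12}.$$

**Noise in the right-hand side and the costs.** The two sources of randomness play different roles. The right-hand side makes the basic solutions evasive, and the cost vector serves as $q$.

**Theorem 2.** *Let $A$ be fixed, with rows of norm at most 1. Let the entries of $b$ and $f$ be independent with densities at most $\phi$. With probability at least $1-2e^{-2\beta}$, every monotone path has at most*
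$$(1+\phi^2\Delta)\,L^{O(1)}$$
*bases, where $\Delta$ is the absolute difference of its first and last values.*

*Proof.* Put $\eta=1/(4\phi nL^3)$. For a fixed basis $B$ and given $b_B$, the slacks $b_i-\langle a_i,x_B\rangle$ with $i\notin B$ are independent and have densities at most $\phi$. Hence, except with probability $e^\beta n^k(4\eta\phi)^k\le e^{-2\beta}$,
$$\text{every basis $B$ has fewer than $k$ indices $i\notin B$ with } |b_i-\langle a_i,x_B\rangle|\le2\eta.\tag{4}$$

Fix $b$ satisfying (4). We claim that the family $(x_B)$ is $(\eta,M)$-evasive. Let $F$ be a flat of dimension less than $k$, and suppose $\|x_B-y\|\le\eta$ with $y\in F$. The set
$$Z=\{i:|b_i-\langle a_i,y\rangle|\le\eta\}$$
contains $B$, and (4) gives $|Z\setminus B|<k$. By Lemma 3 there are at most $(4n)^k$ possibilities for $Z$. Each leaves at most $n^k$ possibilities for $B$, which proves the claim.

Apply Lemma 4 to the graph of bases, with $w_B=x_B$, $q=f$ and $\delta=\eta/(2n^3M\phi L^3)$. Except with probability $e^{-2\beta}$, every connected set of bases whose values lie in an interval of length $\delta$ has at most $M$ elements.

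Cover the values of a monotone path by at most $1+\Delta/\delta$ such intervals. By monotonicity, the bases of the path that fall into one interval are consecutive, hence connected. So the path has at most $M(1+\Delta/\delta)$ bases, and $1/\delta\le\phi^2L^{O(1)}$. $\square$

**Noise in the matrix.** In the model of [2], the cost vector is fixed and the basic solutions can be huge. We therefore apply Lemma 4 to the normalized dual solutions, and measure progress by an angle.

**Theorem 3.** *Let $n\ge d\ge2$, let $f\ne0$ be fixed, and let $0<\sigma\le1$. Let each row of $(A\,|\,b)$ be a fixed vector of norm at most 1 plus independent $N(0,\sigma^2I)$ noise. With probability at least $1-3e^{-2\beta}$, every monotone path has at most*
$$\sigma^{-4}L^{O(1)}$$
*bases. The same bound holds for the expected length of the longest monotone path.*

*Proof.* By rotating the coordinates and scaling $f$, we may assume $f=e_1$. Write $A=(g\,|\,A')$, where $g$ is the first column.

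Almost surely, every $d$-set $B$ is a basis and $A'_B$ has rank $d-1$. There is then a unit vector $w_B\in\mathbb R^n$, supported in $B$, with $w_B^TA'=0$. It is unique up to sign, and we choose the sign as a function of $A'$. Multiplying $A_Bx_B=b_B$ by $w_B$ gives $z_B\langle w_B,g\rangle=\langle w_B,b\rangle$. With $\psi_B=\arctan z_B$, this reads
$$\langle w_B,q_{\psi_B}\rangle=0,\qquad\text{where } q_\psi=b\cos\psi-g\sin\psi.\tag{5}$$
For fixed $\psi$, the vector $q_\psi$ is independent of $A'$. Its coordinates are independent Gaussians of variance $\sigma^2$.

*Two likely events.* Put $P=5\sqrt n\ge1+\sqrt{d+1}+\sqrt{6\beta}$. By Gaussian concentration, all rows of $(A\,|\,b)$ have norm at most $P$, except with probability $ne^{-3\beta}\le e^{-2\beta}$.

Next put $\eta=\sigma/(4n^3PL^3)$. We claim that, except with probability $e^{-2\beta}$,
$$\|y^TA'\|>4\eta dP\quad\text{for every unit vector $y$ with at most $d-k$ nonzero entries.}\tag{6}$$
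This is vacuous for $k\ge d$. Otherwise, a violating $y$ has an entry of absolute value at least $1/\sqrt d$. So among some $d-k$ rows of $A'$, one is within distance $4\eta d^{3/2}P$ of the span of the others. That span has codimension at least $k$ in $\mathbb R^{d-1}$. For a fixed choice of the rows and of the distinguished row, the probability is thus at most $(4\eta d^{3/2}P/\sigma)^k\le(nL^3)^{-k}$. There are at most $de^\beta$ choices, and the claim follows.

*Evasiveness.* Suppose that $A'$ satisfies (6) and has rows of norm at most $P$. We show that $(w_B)$ is $(\eta,M)$-evasive.

Let $F$ be a flat of dimension less than $k$, let $\|w_B-y\|\le\eta$ with $y\in F$, and put $Y=\{i:|y_i|>\eta\}$. Then $Y\subseteq B$, and the entries of $w_B$ outside $Y$ have absolute value at most $2\eta$. Set these entries to zero. The resulting vector $w$ satisfies
$$\|w\|\ge1-2\eta\sqrt d\ge\tfrac12,\qquad\|w^TA'\|\le2\eta dP.$$
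By (6), $|Y|>d-k$. Lemma 3 leaves at most $(4n)^k$ possibilities for $Y$, and each of them leaves at most $n^k$ for $B$.

*Counting.* Put
$$K=2\pi n^{7/2}MP/(\sigma\eta),\qquad J=\lceil K^2L^3\rceil,\qquad\delta=\pi\sqrt nP/J.$$
Divide $[-\pi/2,\pi/2]$ into $J$ equal intervals. Condition on a matrix $A'$ as in the previous step, and apply Lemma 4 with $\phi=1/\sigma$ to $q_\psi$, for each of the $J$ midpoints $\psi$. Since $k\ge2$ and $K\ge1$, the total failure probability is at most
$$Je^\beta(K/J)^k=e^\beta K(K/J)^{k-1}\le e^\beta L^{-3(k-1)}\le e^{-2\beta}.$$

Assume that none of the three exceptional events occurs. If $\psi_B$ lies in the interval with midpoint $\psi$, then (5) gives
$$|\langle w_B,q_\psi\rangle|\le\|q_\psi-q_{\psi_B}\|\le\frac{\pi}{2J}\sqrt nP=\frac\delta2.$$
The bases of a monotone path whose angles lie in one interval are consecutive, so there are at most $M$ of them. The path therefore has at most $JM\le\sigma^{-4}L^{O(1)}$ bases.

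No path has more than $e^\beta$ bases, so the bound on the expectation follows as well. $\square$

## 5 Hard Instances

The square root in Theorems 1 and 2 cannot be avoided. We build a Klee–Minty cube [15] of dimension $s$, essentially in the form used by Kitahara and Mizuno [16], at a scale far below the noise. Its $s$ right-hand sides must be accurate to $O(s)$ bits each. The pivot rule restores this accuracy with the help of $O(s^2)$ further variables.

**Theorem 4.** *Let $s\ge1$ and $d=s(4s+1)$.*

*(i) There is a linear program with $d$ variables, $2d$ constraints and objective range $O(d)$ with the following property. After any perturbation of the entries of $b$ and $f$ by at most $1/(100d)$, some run of the primal simplex method takes at least $2^s-1$ pivots.*

*(ii) There is a set of $2d+4$ points in $\mathbb R^{d+2}$, of diameter $O(d^3)$, with the following property. After any perturbation of their last coordinates by at most $\kappa d^{-4}$, some run of the FGK algorithm from a standard initialization takes at least $2^s-1$ iterations. Here $\kappa>0$ is an absolute constant.*

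With uniform perturbations, and after normalizing the rows in (i), these are instances of Theorems 2 and 1 with polynomial $\phi$, $\Delta$ and $R$.

*Proof of (i).* The variables are $x_i$ and $t_{ij}$, for $1\le i\le s$ and $1\le j\le4s$. With $\omega_j=(2/3)^j$, we maximize the sum of all variables subject to
$$x_i\ge0,\qquad 0\le t_{ij}\le1,\qquad 2\sum_{l<i}x_l+x_i+\sum_j\omega_jt_{ij}\le1.\tag{7}$$
After the perturbation, translate the variables so that all lower bounds are zero again. Since $2s+2\le d$, the upper bounds $\tau_{ij}$ of the $t_{ij}$ and the right-hand sides $\gamma_i$ of the last constraints then lie in $[0.99,1.01]$. The run starts at the origin.

*Tuning.* Fix $i$, put $\theta_i=4^{i-s-1}$, and let $r=\gamma_i-\theta_i$. For $j=1,\dots,4s$ in turn, do the following: if $r>\omega_j\tau_{ij}$, raise $t_{ij}$ to its upper bound and subtract $\omega_j\tau_{ij}$ from $r$. Each such move is a feasible improving pivot.

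We have $0<r\le1.1\,\omega_j$ after step $j$. This holds initially, with $\omega_0=1$. If $t_{ij}$ is not raised, then $r\le1.01\,\omega_j$. If it is raised, then $r\le1.1\,\omega_{j-1}-0.99\,\omega_j=0.66\,\omega_j$. At the end, $r\le1.1\,(16/81)^s\le4^{-s}\le\theta_i$.

Do this for all $i$, and keep the $t_{ij}$ fixed from now on. The remaining right-hand sides $\gamma_i'$ lie in $(\theta_i,2\theta_i]$, so $\gamma_i'>2\gamma_{i-1}'$.

*The cube.* In the variables $y_i=x_1+\dots+x_i$, with $y_0=0$, the current face is given by
$$y_{i-1}\le y_i\le\gamma_i'-y_{i-1},\qquad i=1,\dots,s.$$
The two bounds on $y_i$ never meet, since $y_{i-1}\le\gamma'_{i-1}<\gamma'_i/2$ for $i\ge2$. The face is therefore a combinatorial cube.

Define a path in the first $i$ variables recursively. Follow the path for $i-1$ with $y_i$ at its lower bound, move $y_i$ to its upper bound, and follow the path for $i-1$ backwards. By induction, this path has $2^i-1$ edges and $y_i$ increases strictly along it.

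Scale an edge direction of the final path so that $y_s=\sum_ix_i$ increases by 1. Then each $y_i$ changes by $0$ or $\pm1$, so the direction has $\ell_1$-norm at most $2s$ in the variables $x_i$. The perturbed objective increases at rate at least $1-2s/(100d)>0$. $\square$

For (ii), we make the FGK algorithm follow this path. Disser and Mosis [17] give a simulation of the simplex method in the same spirit for Wolfe's minimum-norm-point method.

*Proof of (ii).* Collect the variables of (7) in $u\in\mathbb R^d$. Add a variable $\xi$ and the constraint $\xi\le2\sum_lu_l$. Write the resulting system for $v=(u,\xi)$ as $\langle a_i,v\rangle\le b_i$, $1\le i\le2d+1$. Put
$$G=10d^2,\qquad H=100d^3,\qquad g=G\cdot(-1,\dots,-1,1),\qquad v_0=\big(\tfrac1{10d},\dots,\tfrac1{10d},-1\big).$$
The points are the start $p_0=(v_0,0)$, two *poles* $p_\pm=(g,\pm H)$, and
$$p_i=(g-a_i,\,h_i),\qquad h_i=\big(H^2+2\langle a_i,g\rangle-\|a_i\|^2-2b_i\big)^{1/2}.$$
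For $c=(v,0)$, this choice gives
$$\|c-p_i\|^2-\|c-p_\pm\|^2=2\big(\langle a_i,v\rangle-b_i\big).\tag{8}$$

Now perturb the last coordinates by at most $\sigma=\kappa d^{-4}$. The bisector of the poles is still a horizontal hyperplane, at height within $\sigma$ of zero. On it, (8) holds with each $b_i$ changed by $O(H\sigma)$. For small $\kappa$, this change is at most $1/(100d)$.

Suppose that $T$ consists of both poles and some points $p_i$, $i\ge1$. Then $\operatorname{cc}(T)$ lies on the bisector. Its $v$-part is the orthogonal projection of $g$ onto the flat where the corresponding constraints are tight. All centers below stay within $O(d)$ of $p_0$, well inside the radius, which is at least $H-\sigma$. So $p_0$ never stops a walk.

*Reaching the first vertex.* Start with $c=p_0$. Every constraint has slack at least $1/(10d)$ at $v_0$, so for small $\kappa$ the farthest point is a pole. The first walk reaches the bisector after distance $O(\sigma)$ and is stopped there by the other pole.

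Next, $v$ moves towards $g$. The coordinates $u_l$ decrease and reach their lower bounds one by one. Each then stays fixed while the others continue on their course. All lower bounds are reached within a fraction $1/(5dG)$ of the way to $g$. During this time $\xi<-1/2$, so the constraint on $\xi$ stays slack, and no other constraint of (7) becomes tight.

Then $\xi$ rises until its constraint is tight. Now $T$ has $d+3$ points, and $u$ is the starting vertex of part (i).

*Following the path.* We keep both poles and the constraint on $\xi$ in $T$. At a vertex of the path we have $v=g-\sum_i\lambda_ia_i$, where $\lambda_i$ is the affine coefficient of $p_i\in T$.

Let $e$ be the direction of the next edge, scaled so that $\sum_lu_l$ increases by 1, and hence $\xi$ by 2. Then $\langle g,e\rangle=G$ and $\|e\|_1\le2s+2\le d$. Since $\|v\|_\infty\le3d$, we have along the entire edge
$$\langle g-v,e\rangle\ge G-3d^2>0.\tag{9}$$

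Let $i$ be the constraint that the edge leaves, so that $\langle a_i,e\rangle<0$. At the vertex, $\langle g-v,e\rangle=\lambda_i\langle a_i,e\rangle$. Hence $\lambda_i<0$, and the algorithm may drop $p_i$. The ensuing walk follows the edge. By (9), its target lies beyond the next vertex, where the point of the entering constraint stops it. Each pivot of part (i) thus costs one iteration. $\square$

**What remains open.** The rule in Theorem 4 inspects the perturbed input, and the construction relies on the coefficients $\omega_j$ being unperturbed. The theorem therefore does not show that the exponent $\sqrt d$ is optimal under Gaussian noise in all coordinates. Our results also do not decide whether a particular rule, such as the one implemented in [1], has polynomial smoothed complexity from a standard initialization.
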